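# Robust Feature Selection at the Optimal Breakdown Point for Sub-Gaussian Designs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimmed estimators of a sparse linear model can withstand the replacement of almost half of the sample, but computing them is a combinatorial problem. Known efficient substitutes need either a small corruption level or a special design, such as a Gaussian one. We remove both restrictions. Let the features follow an arbitrary unknown sub-Gaussian law that gives mass at most $\beta$ to every thin slab around the origin. Let an adaptive adversary replace a fraction $\varepsilon$ of the feature–label pairs. For every fixed $\varepsilon<(1-\beta)/2$, we estimate a $k$-sparse parameter to a constant multiple of the noise level, in polynomial time, from $\mathrm{poly}(k,\log p)$ samples. This recovers the support exactly when the coefficients exceed that level. No estimator, efficient or not, has a higher threshold. For non-degenerate designs and $\varepsilon<J/(J+1)$, the same algorithm returns a list of $J$ candidates, which is also optimal. No sum-of-squares certificate of anti-concentration is assumed. The proof combines a new dimension-free central limit theorem with a randomized search for a relaxed solution to which that theorem applies.

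## 1 INTRODUCTION

The classical reason to trim a loss is its breakdown point: least trimmed squares remains reliable until nearly half of the data are outliers [Rousseeuw, 1984]. Maurya et al. [2026] propose a tractable version of trimming for feature selection with sub-Gaussian features, where the adversary may alter both features and labels. Their analysis is for sufficiently small $\varepsilon$. So is every other polynomial-time guarantee we know for this class of designs.

This paper shows that efficiency costs nothing in breakdown point. There are three contributions.

1. **Robustness (Optimal Breakdown Point):** A polynomial-time estimator reaches the information-theoretic threshold. The threshold is $1/2$ for designs with bounded marginal densities and $1/4$ for random signs.
2. **Majority of Outliers (Optimal List Size):** For designs with bounded marginal densities and any fixed $\varepsilon<1$, the estimator returns $\lfloor 1/(1-\varepsilon)\rfloor$ candidates, one of which is accurate. To our knowledge, no polynomial-time list-decoding algorithm was known even for features uniform on a solid cube.
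3. **High-Dimensional Efficiency:** The sample size is polynomial in $k$ and $\log p$. Neither the design law nor its covariance is known, and mutual incoherence is not needed.

**Challenges:** Near the breakdown point, two parameters that fit the data may share only a few clean samples. They are close to each other only because the design is anti-concentrated. Earlier algorithms need a low-degree sum-of-squares (SoS) proof of that property, and no such proof is known for a general sub-Gaussian law.

**Algorithmic Contribution:** We relax the trimmed problem to a semidefinite program of constant degree. We then look for a special solution, one under which all bounded quadratic forms have small variance. Such a solution behaves like a Gaussian distribution over parameters, so ordinary anti-concentration applies to it. It can be found with $\mathcal O(\log p)$ guesses, each correct with constant probability.

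**Optimality of the Results:** The breakdown point and the list size are optimal. The polynomial exponents are large constants, and they grow as $\varepsilon$ approaches the threshold. The error is a constant multiple of the noise level. This order is unavoidable at fixed $\varepsilon$ [Gao, 2020], but we do not optimize the constant.

Table 1: Algorithms for regression with outliers in both features and labels. HD means that the sample size is polylogarithmic in $p$.

| Paper | Design | Corruption | Time | HD |
|---|---|---|---|---|
| Liu et al. [2020] | Gaussian, sparse covariance | small | polynomial | ✓ |
| Liu and Novikov [2024] | bounded moments | small | polynomial | ✓ |
| Maurya et al. [2026] | sub-Gaussian, incoherent | small | polynomial | ✓ |
| Karmalkar et al. [2019], Raghavendra and Yau [2020] | certifiably anti-concentrated | majority, with a list | polynomial | ✗ |
| Bakshi et al. [2024] | certain product laws, $L_p$ balls | majority, with a list | quasi-polynomial | ✗ |
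| **This paper** | sub-Gaussian, anti-concentrated | optimal | polynomial | ✓ |

### 1.1 RELATED WORKS

**Small corruption levels:** Diakonikolas et al. [2025] prove that upper bounds on the moments of every sub-Gaussian law have SoS proofs. We use their theorem. Upper bounds on moments do not show that slabs have small mass, which is what large $\varepsilon$ requires. Adil et al. [2026] study the trade-off between samples and robustness for Gaussian designs.

**Label corruption:** With clean Gaussian features, $\ell_1$ regression tolerates a fraction of about $0.239$ of corrupted labels [Karmalkar and Price, 2018].

**Computational barriers:** There is evidence that $k^2$ samples are needed even for small $\varepsilon$ [Brennan and Bresler, 2020]. For statistical query algorithms, the exponent of dense Gaussian list decoding must diverge as $\varepsilon\to1$ [Diakonikolas et al., 2021].

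#### 1.1.1 Comparison with the closest works, and sources of the techniques

**Generalized Assumptions:** Karmalkar et al. [2019] and Raghavendra and Yau [2020] introduced certifiable anti-concentration and established it for Gaussian and some other rotation-invariant laws. Bakshi et al. [2024] gave certificates of quasi-polynomial size for further structured families. Our result needs no symmetry or independence and runs in polynomial time. Taking $k=p$ covers the dense setting of these papers.

**Techniques:** Thin-shell vectors have nearly Gaussian projections along *Gaussian* directions [Sudakov, 1978, Diaconis and Freedman, 1984]. Theorem 5.5 treats arbitrary sub-Gaussian directions under a stronger concentration hypothesis. Its covering argument adapts the Gaussian shift method of Latała [2006].

The search uses matrix multiplicative weights [Arora and Kale, 2007, Aaronson et al., 2018] and the relaxation behind the noncommutative Grothendieck inequality [Naor et al., 2013]. Entropy-based rounding goes back to Barak et al. [2011] and Brandão and Harrow [2013]. Ma et al. [2016] use Gaussian guesses that succeed with inverse-polynomial probability.

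**Notation:** For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For a tensor or polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its entries or coefficients. The variable $Z$ is standard normal, and $p\ge3$. As is customary, we treat semidefinite programs and spectral decompositions as exactly solvable in polynomial time.

## 2 DATA GENERATION PROCESS

**Definition 2.1 (Sparse Linear Model).** The clean pairs $(x_i^\circ,y_i^\circ)$, $i\in[n]$, are independent copies of $(x,y)$, where
$$y=\langle w^\star,x\rangle+e,\qquad \|w^\star\|_0\le k,\qquad \mathbb E|e|\le\sigma .$$
The vector $x\in\mathbb R^p$ is *sub-Gaussian*: $\mathbb E\exp\langle u,x\rangle\le\exp(\|u\|_2^2/2)$ for all $u$.

Any other variance proxy reduces to this one by rescaling. The noise may be heavy-tailed and may depend on $x$.

**Adaptive/Strong Contamination Model:** An adversary who knows the model and the clean sample replaces at most $\varepsilon n$ pairs. We observe the result $(x_i,y_i)_{i\in[n]}$. The unknown set of unchanged indices is $G$.

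**Problem of Interest:** Return at most $J$ vectors, one of which is close to $w^\star$ and identifies its support. Ordinary feature selection is the case $J=1$.

## 3 A RELAXATION OF THE TRIMMED PROBLEM

Suppose that discarding a sample costs $\mu$. The trimmed version of a loss $\ell_i\ge0$ is then $\sum_i\min(\ell_i,\mu)$, and minimizing it means maximizing the sum of the bounded scores $(1-\ell_i/\mu)_+$. We therefore consider
$$\mathrm{OPT}=\max\Big\{\frac1n\sum_{i=1}^n b_i\,\phi_i(\langle w,x_i\rangle):\ \|w\|_2\le1,\ \|w\|_0\le s\Big\}.\tag{1}$$
Here $b_i\in[0,1]$, and each $\phi_i:\mathbb R\to[0,1]$ is piecewise linear and $\kappa$-Lipschitz. Fix an accuracy $\delta\in(0,1)$.

**Lemma 3.1 (Polynomial majorants).** There are an even $L\ge4$ and a finite set $\mathcal H$ of rational polynomials of degree at most $L$, depending only on $(\kappa,\delta)$, with the following property. Let $\phi:\mathbb R\to[0,1]$ be $\kappa$-Lipschitz, and let $X$ be a possibly degenerate Gaussian variable with $\mathbb EX^2\le6/\delta$. Then some $h\in\mathcal H$ satisfies $h\ge\phi$ on $\mathbb R$ and $\mathbb E(h-\phi)(X)\le\delta/3$.

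Let $q$ be the smallest power of two with $q\ge4L$. Append a slack coordinate to $w$ to obtain a unit vector $v\in\mathbb R^{p+1}$, and append a zero to every feature vector.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v$ of degree at most $2q$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0,\qquad \tilde{\mathbb E}[(\|v\|_2^2-1)f]=0$$
whenever the degrees permit. It obeys the Cauchy–Schwarz inequality. Its mean and covariance are $m=\tilde{\mathbb E}v$ and $V=\tilde{\mathbb E}(v-m)(v-m)^\top$.

**Definition 3.2 (Relaxation).** The set $\mathcal F(\Theta)$ consists of all pairs $(\tilde{\mathbb E},g)$, with $g\in[0,1]^n$, such that

1. $\|\tilde{\mathbb E}v^{\otimes l}\|_1\le(s+1)^{l/2}$ for $1\le l\le L$;
2. $g_i\le\tilde{\mathbb E}h(\langle v,x_i\rangle)$ for all $i$ and all $h\in\mathcal H$ with $h\ge\phi_i$;
3. $\frac1n\sum_ib_ig_i\ge\Theta$.

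This is a compact convex set with a semidefinite description of polynomial size. If $\Theta\le\mathrm{OPT}$, it contains evaluation at a maximizer $v^\star$ of (1), paired with $g_i=\phi_i(\langle v^\star,x_i\rangle)$.

**Definition 3.3 (Concentration).** Let $Y(v)=\frac12(1,v)(1,v)^\top$. A pseudo-expectation is *$\eta$-concentrated* if $\langle M,Y(v)\rangle$ has pseudo-variance at most $\eta^2$ for every symmetric $M$ with $\|M\|\le1$.

## 4 PROPOSED ALGORITHM

### 4.1 SEARCHING FOR A CONCENTRATED SOLUTION

Concentration is not a convex constraint, but concentration around a *given* matrix $\rho$ is. Let $\mathcal Q$ be the set of quadratic forms
$$Q(A)=\sum_j\langle M_j,A\rangle^2\qquad\text{with } M_j \text{ symmetric and } \sum_jM_j^2\preceq I.$$
Since $\sum_jM_j^2$ is a linear function of $Q$, the set $\mathcal Q$ also has a semidefinite description. Hence the bilinear game
$$\min_{(\tilde{\mathbb E},g)\in\mathcal F(\Theta)}\ \max_{Q\in\mathcal Q}\ \tilde{\mathbb E}\,Q(Y(v)-\rho)\tag{2}$$
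can be solved in polynomial time. The constant $\eta=\eta(\kappa,\delta)$ below is chosen in Section 10.

> **Algorithm 1: Score Maximization**
>
> **Input:** an instance of (1) and a failure probability $\nu$.
>
> Set $R=80/\eta$, $\theta=\eta^2/320$ and $t_{\max}=\lceil\theta^{-2}\log(p+2)\rceil+1$.
>
> For every multiple $\Theta\in[0,1]$ of $\delta$ with $\mathcal F(\Theta)\ne\emptyset$, make $\lceil10^{t_{\max}}\log(1/\nu)\rceil$ independent runs. A run starts at $\Omega=0$ and repeats the following at most $t_{\max}$ times.
>
> 1. Solve (2) with $\rho=\exp(\Omega)/\operatorname{tr}\exp(\Omega)$.
> 2. If the value is at most $\eta^2$, record the minimizer and end the run.
> 3. Otherwise, take the matrices $M_j$ of the maximizing player's optimal strategy. Draw $M=\sum_jZ_jM_j$ with independent standard normal $Z_j$.
> 4. Clip the eigenvalues of $M$ to $[-R,R]$ to obtain $M'$, and add $\theta M'/R$ to $\Omega$.
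>
> **Output:** the triple $(g,m,V)$ of the recorded solution with the largest $\sum_ib_ig_i$, with the slack coordinate removed. If nothing was recorded, output zeros.

### 4.2 PEELING AND RESCALING

> **Algorithm 2: Robust Feature Selection**
>
> **Input:** the sample, $k$, $J$, a bound $r_0\ge\|w^\star\|_2$, a target radius $r>0$, and constants $a,\delta$.
>
> Start with $\mathcal L=\{0\}$ and $\bar r=r_0$. While $\bar r>r$:
>
> 1. Set $b=(1,\dots,1)$ and $\mathcal L'=\emptyset$.
> 2. Repeat $J$ times:
>    - For each $c\in\mathcal L$, run Algorithm 1 with $s=2k$, weights $b$ and scores
>    $$\phi_i(t)=\Big(1-\frac1a\Big|t-\frac{y_i-\langle c,x_i\rangle}{\bar r}\Big|\Big)_+ .$$
>    - Keep the center $c$ and output $(g,m,V)$ with the largest $\sum_ib_ig_i$.
>    - Set all but the $k$ largest entries (in magnitude) of $c+\bar rm$ to zero, and add the result to $\mathcal L'$.
>    - Replace each $b_i$ by $b_i(1-g_i)$.
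> 3. Set $\mathcal L=\mathcal L'$ and halve $\bar r$.
>
> **Output:** $\mathcal L$.

## 5 MAIN THEOREM

**Assumption 5.1 (Small Ball).** For some $\tau>0$ and $\beta<1$, every unit vector $u$ satisfies $\Pr[|\langle u,x\rangle|\le\tau]\le\beta$.

This limits the fraction of samples on which two distant parameters make the same prediction. Proposition 5.3 shows that a condition of this kind is necessary.

**Theorem 5.2.** Fix $J\ge1$, $\tau$, $\beta$ and $\varepsilon$ with
$$\varepsilon<\frac J{J+1}-\frac{J\beta}2 .$$
There are constants $a,\delta,C$, depending only on these four numbers, for which the following holds. Under Definition 2.1 and Assumption 5.1, let $n\ge C(k\log p)^C$ and $r\ge C\sigma$. Then, against every adversary, with probability $1-\mathcal O(1/p)$:

1. Algorithm 2 returns at most $J$ vectors, and one of them satisfies $\|\hat w-w^\star\|_2\le r$.
2. If all nonzero entries of $w^\star$ exceed $2r$ in magnitude, then $\{j:|\hat w_j|>r\}$ is exactly the support of $w^\star$.

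The running time is $C(np)^C\,\mathrm{polylog}(2+r_0/r)$.

**Proposition 5.3 (Optimality).** Suppose $\Pr[\langle u,x\rangle=0]=\beta_0$ for some $k$-sparse unit vector $u$, and let $\varepsilon>(1-\beta_0)J/(J+1)$. Take $\sigma=0$, any $r>0$, and any estimator that returns $J$ vectors. Then there are an adversary and a $k$-sparse $w^\star$ of norm at most $3Jr$ for which the first conclusion of Theorem 5.2 has probability at most $J/(J+1)+o(1)$ as $n\to\infty$.

**Interpretation of Theorem 5.2.** For $J=1$, the two thresholds are $(1-\beta)/2$ and $(1-\beta_0)/2$. A standard Gaussian vector that is set to zero with probability $\beta_0$ satisfies Assumption 5.1 for every $\beta>\beta_0$, with a suitable $\tau$. The breakdown point is therefore sharp for every $\beta$. When $\beta$ can be taken arbitrarily small, the two thresholds agree for every $J$.

The main theorem rests on the following approximation scheme, which assumes neither a model for the labels nor anti-concentration.

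**Theorem 5.4 (Global optimization of trimmed objectives).** Fix $\kappa$ and $\delta$. Let $x$ be sub-Gaussian and $n\ge C(s\log p)^C$, where $C=C(\kappa,\delta)$. With probability $1-\mathcal O(1/p)$ over the clean features, the following hold for all corruptions, weights and scores.

1. With probability at least $1-\nu$ over its own randomness, Algorithm 1 achieves $\frac1n\sum_ib_ig_i\ge\mathrm{OPT}-\delta$.
2. Every possible output has $\|m\|_2\le1$ and $\|m\|_1\le\sqrt{s+1}$, and
$$\frac1n\sum_{i\in G}\Big(g_i-\mathbb E_{w\sim N(m,V)}\,\phi_i(\langle w,x_i\rangle)\Big)_+\le\delta .$$

Thus a draw from $N(m,V)$ has expected score at least $\mathrm{OPT}-\varepsilon-2\delta$ on the uncorrupted samples. The corresponding guarantee for the exact maximizer is $\mathrm{OPT}-\varepsilon$. After piecewise linear approximation, this also covers the trimmed logistic likelihood. The draw itself need not be sparse.

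The last ingredient is a central limit theorem. Let $\mathrm{He}_l(t;\alpha)=\mathbb E(t+\mathrm i\sqrt\alpha Z)^l$ be the Hermite polynomial for variance $\alpha$, and put
$$F_l(x)=\tilde{\mathbb E}\,\mathrm{He}_l\big(\langle v-m,x\rangle;\,x^\top Vx\big).$$
We have $F_1=F_2=0$. The remaining $F_l(x)$ measure how far the pseudo-moments of $\langle v,x\rangle$ are from Gaussian moments.

**Theorem 5.5 (Central limit theorem along sub-Gaussian directions).** Let $\tilde{\mathbb E}$ be $\eta$-concentrated, with $0<\eta\le1/2$. For every sub-Gaussian $x$ and every $3\le l\le L$,
$$\mathbb E|F_l(x)|\le C_L\,\eta^{1/(192L)} .$$
The constant $C_L$ depends only on $L$.

## 6 PROOF SKETCH

**Finding a concentrated solution.** If the value of (2) is large, the optimal $Q$ separates $\rho$ from *every* feasible point, including the unknown optimum. A random update then moves $\rho$ toward that optimum with constant probability. The initial relative entropy is $\log(p+2)$, so $\mathcal O(\log p)$ good updates suffice.

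**Why it looks Gaussian.** Concentration makes the Hessian of $F_l$ small in nuclear norm. This does not by itself make $F_l(x)$ small, because $x$ may align with the Hessian evaluated at $x$. We show that the gradient barely changes when large Gaussian noise is added to its argument. The possible gradients therefore form a set of low entropy, with which a sub-Gaussian vector cannot correlate. To handle all scales of $V$, we reveal $x$ block by block along its eigenvectors.

**Peeling.** An inaccurate candidate can score on only about a $\beta$ fraction of the clean samples. It must collect the rest of its score from outliers, whose weight is then removed. The outliers cannot pay for $J$ inaccurate candidates.

Sections 9–11 give the full proofs.

## 7 EXAMPLES

The algorithm is not practical, and we report no experiments. Two classes of designs illustrate the theorem.

**Bounded marginal densities.** Suppose $\langle u,x\rangle$ has density at most $D$ for every unit $u$. Then Assumption 5.1 holds with $\beta=2D\tau$ for every small $\tau$. The breakdown point is $1/2$, and lists of size $\lfloor1/(1-\varepsilon)\rfloor$ suffice. This covers well-conditioned sub-Gaussian log-concave designs. It also covers arbitrary mixtures of centered Gaussians with covariances between $cI$ and $I$.

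**Random signs.** If $\|u\|_\infty>\tau$, conditioning on all coordinates but the largest bounds the slab probability by $1/2$. Otherwise, the Berry–Esseen theorem bounds it by $\mathcal O(\tau)$. So $\beta=1/2$ is admissible. The direction $(1,1,0,\dots,0)/\sqrt2$ has $\beta_0=1/2$, so for $k\ge2$ the breakdown point is exactly $1/4$.

## 8 CONCLUSION & FUTURE WORK

For sub-Gaussian designs, the breakdown point of exhaustive search is attainable in polynomial time, with a sample size polylogarithmic in the dimension. The best exponents remain open. So does the extension to sub-exponential designs, where the chaining argument of Section 11 does not apply.

## References

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

D. Adil, J. Błasiok, H. Chen, and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

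S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. *FOCS*, 2024.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. *NeurIPS*, 2021.

I. Diakonikolas, S. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.

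C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 26, 2020.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34, 2006.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.

L. Liu, Y. Shen, T. Li, and C. Caramanis. High dimensional robust sparse regression. *AISTATS*, 2020.

T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

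D. Maurya, A. Barik, and J. Honorio. Provable guarantees for robust feature selection in sparse linear models in high-dimensions. *UAI*, 2026.

A. Naor, O. Regev, and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *STOC*, 2013.

P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.

P. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79, 1984.

V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady*, 19, 1978.

# Supplementary Material

## 9 PROOFS FOR LINEAR REGRESSION

**Lemma 9.1 (Uniform convergence).** Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and let $1\le l\le L$. With probability at least $1-p^{-2}$, every homogeneous polynomial $f$ of degree $l$ with $\|f\|_1\le\Xi$ satisfies
$$\Big|\frac1n\sum_i\psi(f(x_i^\circ))-\mathbb E\psi(f(x))\Big|\le C_L\,\Xi\,\frac{(\log p)^{(L+1)/2}}{\sqrt n}.$$

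*Proof.* Let $\Delta$ be the supremum of the left side, and let $t=2\log p$. Symmetrization and contraction [Ledoux and Talagrand, 1991, Theorem 4.12] give
$$\|\Delta\|_{L^t}\le4\Xi\,\Big\|\max_\chi\Big|\frac1n\sum_i\varsigma_i\chi(x_i^\circ)\Big|\Big\|_{L^t}.$$
Here the $\varsigma_i$ are independent signs, and $\chi$ ranges over the at most $p^l$ monomials of degree $l$. By the Khintchine and Minkowski inequalities, the right side is at most $4\Xi\,p^{l/t}\sqrt{t/n}\,\max_\chi\|\chi(x)\|_{L^t}$. Hölder's inequality gives $\|\chi(x)\|_{L^t}\le(C\sqrt{lt})^l$. Finally, $\Pr[\Delta>\exp(1)\|\Delta\|_{L^t}]\le\exp(-t)=p^{-2}$. ∎

### 9.1 PROOF OF THEOREM 5.2

Choose $\delta\in(0,1)$ so that
$$\varepsilon<\frac J{J+1}-\frac J2(\beta+9\delta).\tag{3}$$
Put $a=\tau\delta/32$, and require $r\ge\sigma/(a\delta^2)$. Let $\nu$ be $1/p$ divided by the number of calls to Algorithm 1. With probability $1-\mathcal O(1/p)$, all of the following hold.

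- **(E1)** Both conclusions of Theorem 5.4 hold in every call, with $\kappa=1/a$ and $s=2k$.
- **(E2)** At most $2\delta n$ clean samples have $|e_i|>\sigma/\delta$.
- **(E3)** For each unit $u$ with $\|u\|_1\le9\sqrt{2k+1}$, at most $(\beta+\delta)n$ clean samples have $|\langle u,x_i^\circ\rangle|\le\tau/2$.

Event (E2) follows from the Markov and Hoeffding inequalities. Event (E3) follows from Assumption 5.1 and Lemma 9.1 with $l=1$ and $\psi(t)=\min\{(|t|-\tau/2)_+,\tau/2\}$.

We show by induction that $\mathcal L$ always contains a vector within $\bar r$ of $w^\star$. This holds at the start. Consider one pass of the loop. For a center $c$, write $v_c=(w^\star-c)/\bar r$, which is $2k$-sparse. For $i\in G$, the score at this center is
$$\phi_i(\langle w,x_i\rangle)=\Big(1-\frac{|\langle w-v_c,x_i\rangle-e_i/\bar r|}{a}\Big)_+ .$$
By (E2), all but $2\delta n$ indices of $G$ have $|e_i|/\bar r\le a\delta$.

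*The selected output has a large score.* Some center has $\|v_c\|_2\le1$. For this center, $v_c$ is feasible in (1), so $n\,\mathrm{OPT}\ge\sum_{i\in G}b_i-3\delta n$. Hence, in every round, the selected output satisfies
$$\sum_{i=1}^nb_ig_i\ge\sum_{i\in G}b_i-4\delta n.\tag{4}$$

*An inaccurate output scores little on $G$.* Consider an output, at any center, for which $u=m-v_c$ has $\|u\|_2>1/4$. Then
$$\|u\|_1\le\sqrt{2k+1}+\sqrt{2k}\,(\|u\|_2+1)\le9\sqrt{2k+1}\,\|u\|_2 .$$
By (E2) and (E3), all but $(\beta+3\delta)n$ indices of $G$ satisfy both $|\langle u,x_i\rangle|>\tau/8$ and $|e_i|/\bar r\le a$.

Fix such an index and draw $w\sim N(m,V)$. The score vanishes unless $\langle w-v_c,x_i\rangle\in[-2a,2a]$. This variable is Gaussian, and its mean $\langle u,x_i\rangle$ is at distance at least $\tau/16$ from that interval. Whatever its variance, a Gaussian density at distance $d$ from its mean is at most $1/(4d)$. The expected score is thus at most $16a/\tau\le\delta$. Theorem 5.4 now gives
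$$\sum_{i\in G}g_i\le(\beta+5\delta)n.\tag{5}$$

*Some round is accurate.* Suppose all $J$ selected outputs are inaccurate. Before round $j$, (5) gives
$$\sum_{i\in G}b_i\ge\big(1-\varepsilon-(j-1)(\beta+5\delta)\big)n .$$
By (4) and (5), round $j$ removes weight at least $(1-\varepsilon-j(\beta+9\delta))n$ from the indices outside $G$. Their initial weight is at most $\varepsilon n$. Summing over $j$ gives
$$J(1-\varepsilon)-\tfrac12J(J+1)(\beta+9\delta)\le\varepsilon,$$
which contradicts (3).

Thus some round has $\|c+\bar rm-w^\star\|_2\le\bar r/4$. Keeping the $k$ largest entries gives a nearest $k$-sparse vector, so it at most doubles this distance. This completes the induction and proves the first claim. The second follows from $\|\hat w-w^\star\|_\infty\le r$.

There are $\mathcal O(J^2\log(2+r_0/r))$ calls to Algorithm 1. Since $10^{t_{\max}}=p^{\mathcal O(1)}$, each call takes time $(np)^{\mathcal O(1)}\log(1/\nu)$. ∎

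### 9.2 PROOF OF PROPOSITION 5.3

Let $w^\star$ be one of $w_j=3jr\,u$, for $0\le j\le J$. For each sample, the adversary draws $j$ uniformly and uses the label $\langle w_j,x_i\rangle$. A label changes with probability $(1-\beta_0)J/(J+1)<\varepsilon$. So the budget is respected with probability $1-o(1)$; if it is not, the adversary does nothing.

The relabeled sample has the same law for all $J+1$ choices of $w^\star$. Each returned vector is within $r$ of at most one choice. Averaging over the choices proves the claim. ∎

## 10 PROOFS RELATED TO SCORE MAXIMIZATION

### 10.1 PROOF OF THEOREM 5.4

**First claim.** Let $\Theta$ be the largest multiple of $\delta$ not exceeding OPT. Let $v^\star$ be a maximizer of (1), and put $Y^\star=Y(v^\star)$. This matrix is positive semidefinite and has trace one. The potential
$$\Psi(\Omega)=\log\operatorname{tr}\exp(\Omega)-\langle\Omega,Y^\star\rangle$$
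is therefore nonnegative, and $\Psi(0)=\log(p+2)$.

Consider a step at which the run does not end. Evaluation at $v^\star$ is feasible, so by the minimax theorem the optimal strategy satisfies $\sum_j\langle M_j,Y^\star-\rho\rangle^2>\eta^2$. Hence $\langle M,Y^\star-\rho\rangle\ge\eta$ with probability at least $\Pr[Z\ge1]>0.15$.

Clipping gives $-M^2/R\preceq M-M'\preceq M^2/R$, and $\mathbb EM^2\preceq I$. Therefore
$$\mathbb E|\langle M-M',Y^\star-\rho\rangle|\le2/R .$$
By Markov's inequality, the clipping error exceeds $\eta/2$ with probability at most $0.05$. So, conditionally on the past, with probability at least $0.1$,
$$\langle M'/R,\,Y^\star-\rho\rangle\ge\frac{\eta}{2R}=2\theta .$$
Call such a step *good*. The Golden–Thompson inequality and the bound $\exp(t)\le1+t+t^2$ for $|t|\le1$ show that a good step has
$$\Psi(\Omega+\theta M'/R)-\Psi(\Omega)\le\theta\langle M'/R,\rho-Y^\star\rangle+\theta^2\le-\theta^2 .$$
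Consequently, $t_{\max}$ consecutive good steps are impossible. With probability at least $10^{-t_{\max}}$, every step taken is good or ends the run. On this event the run records a member of $\mathcal F(\Theta)$. The repetitions reduce the failure probability to $\nu$.

**Second claim.** The zero output satisfies the claim trivially. The set $\mathcal Q$ contains $\langle M,\cdot\rangle^2$ whenever $\|M\|\le1$, so every recorded solution is $\eta$-concentrated. The bounds on $m$ follow from the sphere constraint and Definition 3.2.

The polynomial $F_l(x)$ is a fixed linear combination of products of the polynomials $\tilde{\mathbb E}\langle v,x\rangle^j$, each product having total degree $l$. Thus $\|F_l\|_1\le C_L(s+1)^{l/2}$. Also $\mathbb E\,\tilde{\mathbb E}\langle v,x\rangle^2\le1$, because $\mathbb Exx^\top\preceq I$.

Apply Theorem 5.5, and Lemma 9.1 with $\psi=|\cdot|$. For the stated $n$, with probability $1-\mathcal O(1/p)$, every $\eta$-concentrated pseudo-expectation that obeys the first constraint of Definition 3.2 satisfies
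$$\frac1n\sum_i\tilde{\mathbb E}\langle v,x_i^\circ\rangle^2\le2,\qquad \frac1n\sum_i\sum_{l=3}^L|F_l(x_i^\circ)|\le C_L'\,\eta^{1/(192L)}.\tag{6}$$
This event depends only on the clean features.

For $i\in G$, let $X_i\sim N(\langle m,x_i\rangle,x_i^\top Vx_i)$. By (6), at most $\delta n/3$ of these indices have $\mathbb EX_i^2>6/\delta$. They contribute at most $\delta/3$ to the average in the theorem.

For any other $i\in G$, take $h\in\mathcal H$ from Lemma 3.1 for the pair $(\phi_i,X_i)$. Expanding $h$ in Hermite polynomials gives
$$g_i\le\tilde{\mathbb E}h(\langle v,x_i\rangle)=\sum_{l=0}^L\frac{\mathbb Eh^{(l)}(X_i)}{l!}F_l(x_i)\le\mathbb E\phi_i(X_i)+\frac\delta3+C'\sum_{l=3}^L|F_l(x_i)|.$$
Here $C'$ depends only on $(\kappa,\delta)$, because $\mathcal H$ is finite. Choose $\eta\le1/2$ so that $C'C_L'\eta^{1/(192L)}\le\delta/3$, and sum over $i$. ∎

### 10.2 PROOF OF LEMMA 3.1

Let $L$ be large and even, and put $A=L^{3/4}$ and $\zeta=6\kappa L^{-1/4}\le1$. Jackson's theorem gives a polynomial $f$ of degree at most $L$ with $|f-\phi|\le\zeta$ on $[-A,A]$. Since $|f|\le2$ there, the extremal property of Chebyshev polynomials gives $|f(t)|\le2(2t/A)^L$ for $|t|\ge A$.

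Set $h=f+\zeta+3(2t/A)^L$. Then, on all of $\mathbb R$,
$$0\le h-\phi\le2\zeta+5(2t/A)^L .$$
Moreover, $\|X\|_{L^L}\le2\sqrt{6L/\delta}$. Hence $\mathbb E(h-\phi)(X)\le\delta/6$ once $L$ is large in terms of $(\kappa,\delta)$.

The coefficients of $h$ are bounded in terms of $L$. Round them to multiples of $1/N$ and add $(L+1)(1+t^L)/N$. The result is still a majorant, and it lies in a fixed finite set. For a large integer $N$, its expectation increases by at most $\delta/6$. ∎

## 11 PROOFS RELATED TO THE CENTRAL LIMIT THEOREM

In this section, $C$ depends only on $L$ and may change from line to line. We use three published facts about a sub-Gaussian vector $x$.

- **(F1)** [Diakonikolas et al., 2025] There is an absolute constant $C_0$ such that, for every even $q$, the polynomial $(C_0q)^{q/2}\|u\|_2^q-\mathbb E\langle u,x\rangle^q$ is a sum of squares in $u$.
- **(F2)** [Hsu et al., 2012] For $A\succeq0$ and $t>0$, $\Pr[x^\top Ax>2\operatorname{tr}A+3t\|A\|]\le\exp(-t)$.
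- **(F3)** (Dudley's inequality; Ledoux and Talagrand, 1991, Chapter 11.) If $0\in\mathcal G$, then $\mathbb E\sup_{u\in\mathcal G}|\langle u,x\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$. Here $\mathcal N(t)$ is the Euclidean covering number of $\mathcal G$ at radius $t$.

### 11.1 A SEMINORM AND DERIVATIVE BOUNDS

Put $\xi=(v-m)/2$ and $S=\tilde{\mathbb E}\xi\xi^\top$. Modulo the sphere constraint,
$$4(1-\|\xi\|_2^2)=\|v+m\|_2^2+2-2\|m\|_2^2 .$$
The right side is a sum of squares, so $\tilde{\mathbb E}[f^2\|\xi\|_2^2]\le\tilde{\mathbb E}f^2$. In particular, $\operatorname{tr}S\le1$. Also, for any orthogonal projection $P$, the sequence $\tilde{\mathbb E}\|P\xi\|_2^{2j}$ is nonincreasing for $0\le j\le q$.

Concentration bounds the pseudo-standard deviation of $\langle u,v\rangle$ by $\eta\|u\|_2$, and that of $v^\top Mv$ by $2\eta\|M\|$. Consequently,
$$S\preceq\eta^2I,\qquad\widetilde{\operatorname{Var}}(\xi^\top M\xi)\le\eta^2\|M\|^2.\tag{7}$$

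Define $\|u\|_S=(u^\top Su)^{1/2}$ and $N(u)=(\tilde{\mathbb E}\langle\xi,u\rangle^q)^{1/q}$. Since $q$ is a power of two, repeated use of Cauchy–Schwarz gives
$$\Big|\tilde{\mathbb E}\prod_j\langle\xi,u_j\rangle\Big|\le\prod_jN(u_j)$$
for products of at most $q$ factors. It follows that $N$ is a seminorm and that $\|u\|_S\le N(u)$. By (F1), every orthogonal projection $P$ and every sub-Gaussian $x$ satisfy
$$\mathbb EN(Px)^q\le C\,\tilde{\mathbb E}\|P\xi\|_2^q\le C.\tag{8}$$

Fix $3\le l\le L$, and let
$$F(u)=2^{-l}F_l(u)=\tilde{\mathbb E}\,\mathrm{He}_l(\langle\xi,u\rangle;u^\top Su).$$
This polynomial is homogeneous of degree $l$. Let $T$ be its symmetric $l$-linear form. Inside $T$, the symbol $u^j$ stands for $j$ copies of $u$.

**Lemma 11.1 (Derivative bounds).** Let $N(u)\le1$ and $H=\nabla^2F(u)$.

(a) $|\langle\nabla F(u),z\rangle|\le C\|z\|_S$ for all $z$.

(b) $\|H\|_*\le C\eta$.

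(c) If $P$ is an orthogonal projection with $PSP\preceq\lambda I$, then $\|PHP\|_F\le C\eta^{1/3}\sqrt\lambda$.

(d) There is $B\succeq0$ with $z^\top Bz\le CN(z)^2$ for all $z$, such that $\pm H\preceq CRS+B/R$ for all $R\ge1$.

*Proof.* Let $f_j=\mathrm{He}_j(\langle\xi,u\rangle;u^\top Su)$. Then $\tilde{\mathbb E}f_j^4\le C$ for $j\le L$, and
$$\nabla_uf_j=jf_{j-1}\xi-j(j-1)f_{j-2}Su .$$
Cauchy–Schwarz gives $|\langle\tilde{\mathbb E}[f_j\xi],z\rangle|\le C\|z\|_S$ and $|\langle Su,z\rangle|\le\|z\|_S$. This proves (a).

Differentiating again gives
$$H=\tilde{\mathbb E}[f\,\xi\xi^\top]+H_0,\qquad f=l(l-1)(f_{l-2}-\tilde{\mathbb E}f_{l-2}).$$
Here $H_0$ is a symmetric combination, with bounded coefficients, of outer products of $Su$ and $\tilde{\mathbb E}[f_{l-3}\xi]$. It has rank at most two and satisfies $-CS\preceq H_0\preceq CS$. Also, $\tilde{\mathbb E}f=0$ and $\tilde{\mathbb E}f^4\le C$. By (7),
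$$|\tilde{\mathbb E}[f\,\xi^\top M\xi]|\le C\eta\|M\|.\tag{9}$$
Together with $\|H_0\|_*\le C\eta^2$, this proves (b).

For (c), we may assume $0<\lambda\le\eta^2$. Then $\|PH_0P\|_F\le C\lambda\le C\eta\sqrt\lambda$. Let $A=PAP$ be symmetric with $\|A\|_F=1$. Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed $\eta^{-2/3}\sqrt\lambda$ in magnitude. By (9), the matrix $A-\Pi A$ contributes at most $C\eta^{1/3}\sqrt\lambda$ to $\tilde{\mathbb E}[f\,\xi^\top A\xi]$.

The rank of $\Pi$ is at most $\eta^{4/3}/\lambda$. Hence $\tilde{\mathbb E}\|\Pi\xi\|_2^4\le\tilde{\mathbb E}\|\Pi\xi\|_2^2\le\eta^{4/3}$. The remaining contribution is
$$|\tilde{\mathbb E}[f\langle\Pi\xi,A\xi\rangle]|\le(\tilde{\mathbb E}f^4)^{1/4}\,(\tilde{\mathbb E}\|\Pi\xi\|_2^4)^{1/4}\,(\tilde{\mathbb E}\|A\xi\|_2^2)^{1/2}\le C\eta^{1/3}\sqrt\lambda .$$
This proves (c).

For (d), take $B=\tilde{\mathbb E}[f^2\xi\xi^\top]$, and note that $R\mp f+f^2/R$ is a sum of squares. ∎

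By homogeneity and polarization, (a) and (c) extend to distinct arguments:
$$|T(z,u_2,\dots,u_l)|\le C\|z\|_S\prod_{j\ge2}N(u_j),\tag{10}$$
$$\|P\,T(\cdot,\cdot,u_3,\dots,u_l)\,P\|_F\le C\eta^{1/3}\sqrt\lambda\prod_{j\ge3}N(u_j).\tag{11}$$

### 11.2 FIRST-ORDER AND SECOND-ORDER TERMS

Fix an orthonormal eigenbasis of $S$. For an interval $I$, let $E_I$ be the span of the basis vectors whose eigenvalues lie in $I$. Then $\dim E_{[\lambda,\infty)}\le1/\lambda$, and $N$ is a norm on this space. In both lemmas below, $0<\lambda\le\eta^2$ and $\Lambda\ge1$.

**Lemma 11.2 (First-order term).** Let $P$ project onto a subspace of $E_{[0,\lambda]}$, and let $E=E_{[\lambda/\Lambda,\infty)}$. Then
$$\mathbb E\sup\big\{|T(Px,u_2,\dots,u_l)|:\ u_j\in E,\ N(u_j)\le1\big\}\le C\sqrt\Lambda\,\eta^{1/(12L)} .$$

*Proof.* Let $\mathcal G$ be the set of vectors $P\,T(\cdot,u_2,\dots,u_l)$ that occur in the supremum. Let $\mathrm{Ent}(t)$ be the logarithm of its covering number at radius $t\sqrt\lambda$. By (10),
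$$\|P\,T(\cdot,u_2,\dots,u_l)\|_2\le C\sqrt\lambda\prod_jN(u_j).\tag{12}$$
So $\mathrm{Ent}(t)=0$ for $t\ge C$. Since $\dim E\le\Lambda/\lambda$, volumetric nets in the norm $N$ give
$$\lambda\,\mathrm{Ent}(t)\le C\Lambda\log(1+C/t).\tag{13}$$
We now prove a much better bound at radius $t_0=C\eta^{1/6}$.

*Step 1: large eigenvalues.* Put $\Gamma=\eta^{-1/6}$ and $E'=E_{[\lambda/\Lambda,\Gamma\lambda]}$. The quotient $E/E'$ has dimension at most $1/(\Gamma\lambda)$. Take an $\eta^{1/6}$-net of its unit ball, in the quotient norm of $N$. Lift it to a subset $\mathcal M$ of the unit ball of $E$. Then
$$\lambda\log|\mathcal M|\le C\eta^{1/6}\log(1/\eta).$$
Every $u$ in the unit ball of $E$ is within $N$-distance $\eta^{1/6}$ of some $\bar u+d$, with $\bar u\in\mathcal M$, $d\in E'$ and $N(d)\le3$. By (12), making this replacement in every argument moves a point of $\mathcal G$ by at most $C\eta^{1/6}\sqrt\lambda$. Also, $\|d\|_S\le3$ implies $\|d\|_2^2\le9\Lambda/\lambda$.

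*Step 2: insensitivity to noise.* Fix $\bar u_2,\dots,\bar u_l\in\mathcal M$. For $d=(d_2,\dots,d_l)\in(E')^{l-1}$, set
$$\Phi(d)=P\,T(\cdot,\bar u_2+d_2,\dots,\bar u_l+d_l),\qquad \mathcal D=\{d:\max_jN(d_j)\le3\}.$$
Let $\gamma=(\gamma_2,\dots,\gamma_l)$ be standard Gaussian on $(E')^{l-1}$, and let $\omega=\eta^{-1/(12L)}$.

For $d\in\mathcal D$, expand $\Phi(d+\omega\gamma)-\Phi(d)$ by changing one argument at a time. The $j$th term is $\omega A_j\gamma_j$, where the matrix $A_j$ is independent of $\gamma_j$. Its conditional expected norm is at most $\omega\|A_j\|_F$. Both $E'$ and the range of $P$ lie in $E_{[0,\Gamma\lambda]}$, so (11) bounds this Frobenius norm. Using independence, and $\mathbb EN(\gamma_j)\le C$ from (8), we obtain
$$\mathbb E\|\Phi(d+\omega\gamma)-\Phi(d)\|_2\le C\omega^{l-1}\eta^{1/3}\sqrt{\Gamma\lambda}\le C\eta^{1/6}\sqrt\lambda=:\varrho/2 .$$

*Step 3: packing.* Take points $d^{(i)}\in\mathcal D$ whose images under $\Phi$ are more than $2\varrho$ apart. The sets
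$$U_i=\{d\in(E')^{l-1}:\|\Phi(d)-\Phi(d^{(i)})\|_2\le\varrho\}$$
are disjoint. By Step 2 and Markov's inequality, $\Pr[d^{(i)}+\omega\gamma\in U_i]\ge1/2$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
$$\frac14\le\Pr[\omega\gamma\in U_i]\,\exp\big(\|d^{(i)}\|_2^2/\omega^2\big).$$
There are therefore at most $4\exp(9l\Lambda/(\lambda\omega^2))$ such points. A maximal family covers $\Phi(\mathcal D)$ at radius $2\varrho$.

Taking the union over the $|\mathcal M|^{l-1}$ choices in Step 2 gives
$$\lambda\,\mathrm{Ent}(t_0)\le C\eta^{1/6}\log(1/\eta)+9l\Lambda\omega^{-2}+\lambda\log4\le C\Lambda\,\eta^{1/(6L)} .$$
By (F3), the expected supremum is at most $C\int_0^C\sqrt{\lambda\,\mathrm{Ent}(t)}\,dt$. Use (13) for $t<t_0$ and the last bound for $t\ge t_0$. ∎

**Lemma 11.3 (Second-order term across a spectral gap).** Let $P$ project onto a subspace of $E_{[0,\lambda/\Lambda]}$. Then
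$$\mathbb E\sup\big\{|T(Px,Px,u^{l-2})|:\ u\in E_{[\lambda,\infty)},\ N(u)\le1\big\}\le C(\eta+\Lambda^{-1/2}).$$

*Proof.* For fixed $x$, the expression is a homogeneous polynomial in $u$. By polarization, its Lipschitz constant on the unit ball of $N$ is at most $C$ times its supremum. So the supremum is at most twice the maximum over a fixed net, of size at most $\exp(C/\lambda)$.

For $u$ in the net, take $H$ and $B$ from Lemma 11.1, with $R=\sqrt\Lambda$. Let $A_\pm$ be the positive part of $P(\pm H-B/R)P$. Since $B\succeq0$, part (b) gives $\operatorname{tr}A_\pm\le C\eta$. Part (d) gives $\|A_\pm\|\le CR\lambda/\Lambda=C\lambda/\sqrt\Lambda$. Furthermore,
$$\pm(Px)^\top H(Px)\le x^\top A_\pm x+CN(Px)^2/\sqrt\Lambda .$$
By (F2) and a union bound, the expected maximum of $x^\top A_\pm x$, over the net and both signs, is at most $C\eta+C/\sqrt\Lambda$. The last term is controlled by (8). The lemma follows because $H=l(l-1)T(\cdot,\cdot,u^{l-2})$. ∎

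### 11.3 PROOF OF THEOREM 5.5

Set $K=\eta^{-1/(96L)}$ and $\Lambda=\eta^{-1/(12L)}$. By (10), $F$ does not depend on the component of its argument in $\ker S$.

List the positive eigenvalues of $S$ in decreasing order. Each is at most $\eta^2\le1/K$. We can therefore split the list into at most $K+1$ consecutive blocks, each with sum at most $2/K$.

Fix a block. Let $P$ be its projection and $\lambda$ its largest eigenvalue. Let $z=Px$, and let $u\in E_{[\lambda,\infty)}$ be the projection of $x$ onto all earlier blocks. The increments $F(u+z)-F(u)$ sum to $F(x)$. By multilinearity and (10),
$$|F(u+z)-F(u)|\le C\Delta+CN(z)^3\big(N(u)+N(z)\big)^{l-3},\tag{14}$$
where $\Delta=|T(z,u^{l-1})|+|T(z,z,u^{l-2})|$.

*Third-order remainder.* Let $f=\|P\xi\|_2^2$ and $\pi=\tilde{\mathbb E}f\le2/K$. The polynomial $f^{q/2}-\pi^{q/2}$ is $f-\pi$ times a polynomial whose pseudo-second moment is at most $C$. By (7) and Cauchy–Schwarz,
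$$\tilde{\mathbb E}f^{q/2}\le\pi^{q/2}+C\eta\le CK^{-q/2},$$
where the last step uses $q<8L$. Thus (8) gives $\|N(z)\|_{L^q}\le CK^{-1/2}$. By Hölder's inequality, the last term of (14) has expectation at most $CK^{-3/2}$.

*First-order and second-order terms.* Write $z=z'+z''$, where $z'$ is the component along eigenvalues at least $\lambda/\Lambda$. Then
$$T(z,z,u^{l-2})=T(z,z',u^{l-2})+T(z'',z',u^{l-2})+T(z'',z'',u^{l-2}).$$
Lemma 11.2 applies to the first two terms and to $T(z,u^{l-1})$. Lemma 11.3 applies to the third term. Both lemmas bound suprema, so the dependence of $u$ and $z'$ on $x$ does not matter.

Let $W$ be the sum of these suprema, and let $\bar N=1+N(u)+N(z')+N(z'')$. Then
$$\Delta\le W\bar N^{\,l},\qquad \mathbb EW\le C\eta^{1/(24L)} .$$
By (10) we also have $\Delta\le C\bar N^{\,l}$, and hence $\Delta\le C\sqrt W\,\bar N^{\,l}$. Cauchy–Schwarz and (8) give $\mathbb E\Delta\le C\eta^{1/(48L)}$.

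Summing (14) over the blocks yields
$$\mathbb E|F(x)|\le CK\eta^{1/(48L)}+CK^{-1/2}\le C\eta^{1/(192L)} .$$
Since $F_l=2^lF$, the theorem follows. ∎
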